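# How much can parallel workers speed up regenerative simulated tempering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative simulated tempering (ST) can be parallelized across independent tours, but a run lasts at least as long as its longest tour. We determine, up to universal constants, the least expected time in which $P$ workers can complete a fixed set of tours whose number times tour effectiveness is at least $m$. Under the idealized model in which one exploration step perfectly mixes the potential, this time is of order

$$\frac{\Lambda^2\log P}{\log^2\!\big((P\log P)/m\big)},$$

where $\Lambda$ is the tempering barrier. The result holds for every tempering path with a real-valued potential, provided $25\le m\le P$ and $(P\log P)/m\le e^{\Lambda/15}$. The lower bound allows any grid, level affinities and auxiliary variables. It is attained by non-reversible ST with exponentially decaying level probabilities. The recommended uniform tuning, in contrast, needs time at least of order $\Lambda^2\log m$ for large $\Lambda$, however many workers it has. Without the idealized model, we prove a lower bound of order $\Lambda^2/\log^3(P\Lambda)$ for all reversible, positive semidefinite exploration kernels.

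## 1 Introduction

Simulated tempering moves a Markov chain along a path of distributions that joins a simple reference to a target (Marinari and Parisi, 1992; Geyer and Thompson, 1995). When the reference can be sampled exactly, the chain splits into independent tours, which separate workers can run without communicating. Biron-Lattes, Campbell and Bouchard-Côté (2025), henceforth BCB, turned this into an automatic method called non-reversible simulated tempering (NRST). They regard its ability to keep using additional processors as a main advantage over parallel tempering.

The theory in BCB concerns total work. Their simulations show that, in a large pool of workers, the running time is governed by the longest tour instead. They also find that a tuning rule which increases total work can shorten the longest tour, and they leave this effect to future research. The best possible running time on $P$ workers is therefore left undetermined, as is the tuning that achieves it.

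We address this question for runs that complete a fixed number of tours. The accuracy requirement is that of BCB, expressed as an effective number of tours $m$. Our contributions are:

1. A lower bound of order $\Lambda^2\log P/\log^2((P\log P)/m)$ on the running time of every ST sampler. It holds under BCB's exploration model, for $25\le m\le P$ and $(P\log P)/m\le e^{\Lambda/15}$ (Theorem 1).
2. A matching upper bound under the same conditions, obtained by subtracting a linear term from the exact level affinities of NRST (Theorem 2).
3. A proof, in the same model, that uniform level probabilities with equi-rejection can miss this optimum by an unbounded factor (Proposition 4).
4. A lower bound of order $\Lambda^2/\log^3(P\Lambda)$ in which the exploration model is replaced by reversibility and positivity of the exploration kernels (Theorem 5).

At fixed accuracy, and within the range above, the optimal time in the model is of order $\Lambda^2/\log P$. Additional workers do help, but only logarithmically, and the tuning has to take their number into account.

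## 2 Background

### 2.1 The tempering path

Let $\pi_0$ be a probability distribution on a Polish space $\mathscr X$. Let $V:\mathscr X\to\mathbb R$ be measurable and not $\pi_0$-a.s. constant, with $\int e^{-V}d\pi_0<\infty$. The tempering path is

$$\pi^{(\beta)}(dx)=\frac{e^{-\beta V(x)}\pi_0(dx)}{\mathcal Z(\beta)},\qquad \beta\in[0,1],$$

and the target is $\pi^{(1)}$. Write $\mathbb E^{(\beta)}$ for expectation under $\pi^{(\beta)}$. The rejection rate and the tempering barrier of BCB, for their mean energy affinity, are

$$\rho'(\beta)=\tfrac12\,\mathbb E^{(\beta)}\big|V-\mathbb E^{(\beta)}V\big|,\qquad \Lambda(\beta)=\int_0^\beta\rho'(b)\,db,\qquad \Lambda=\Lambda(1).$$

Lemma 6 shows that $\Lambda<\infty$, with no moment assumptions at the endpoints.

### 2.2 Non-reversible simulated tempering

Fix a grid $0=\beta_0<\dots<\beta_N=1$ and affinities $c_0,\dots,c_N$. Put $\pi_i=\pi^{(\beta_i)}$, and define level probabilities $p_i\propto \mathcal Z(\beta_i)e^{c_i}$. The state of NRST is $(x,i,\epsilon)$, where $\epsilon=\pm1$.

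The tempering step moves $i$ to $i+\epsilon$ with probability

$$\min\left\{1,\frac{p_{i+\epsilon}\pi_{i+\epsilon}(x)}{p_i\pi_i(x)}\right\}.$$

If the move is rejected or would leave the grid, $\epsilon$ changes sign. The exploration step updates $x$ by a $\pi_i$-invariant kernel, which at level $0$ is an independent draw from $\pi_0$. A tour ends when $(i,\epsilon)=(0,-1)$.

BCB recommend $c_i=-\log\mathcal Z(\beta_i)$, which makes the $p_i$ uniform. Their grid has $N\ge2\Lambda$ and is tuned for *equi-rejection*, meaning equal mean rejection probabilities between all neighbouring levels.

## 3 Methodology

### 3.1 General simulated tempering samplers

For the lower bounds, we replace $(i,\epsilon)$ by an arbitrary label.

**Definition.** An *ST sampler* consists of the following.

- A standard Borel probability space $(\mathcal A,\mu)$ of labels and a measurable map $\beta:\mathcal A\to[0,1]$. These define the lifted distribution $\widetilde\pi(dx,da)=\mu(da)\,\pi^{(\beta(a))}(dx)$.
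- Exploration kernels $K_a$ on $\mathscr X$, each leaving $\pi^{(\beta(a))}$ invariant.
- A $\widetilde\pi$-invariant tempering kernel that changes only the label.
- A label $o$ with $\beta(o)=0$, $\mu(o)>0$ and $K_o(x,\cdot)=\pi_0$. The chain that alternates exploration and tempering, started from $\widetilde\pi$, must visit $o$ almost surely.

This covers NRST, reversible ST, and the samplers of Sakai and Hukushima (2016) and Faizi et al. (2020). It also allows continuous temperatures, long temperature jumps and further auxiliary variables.

A tour starts from $a_0=o$ and $x_0\sim\pi_0$. Step $t$ draws $x_t\sim K_{a_{t-1}}(x_{t-1},\cdot)$, then applies the tempering kernel to $(x_t,a_{t-1})$ to obtain $a_t$. Define

$$\tau=\min\{t\ge1:a_t=o\},\qquad v=\#\{1\le t\le\tau:\beta(a_t)=1\},\qquad \mathrm{TE}=\frac{(\mathbb Ev)^2}{\mathbb Ev^2}.$$

For NRST with $o=(0,-1)$, these are the tour length, the number of target visits and the *tour effectiveness* of BCB. By Cauchy–Schwarz,

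$$q:=\Pr(v>0)\ge\mathrm{TE}.$$

The following is the exploration model of BCB (§4.1), stated for general labels. Its second clause is automatic for NRST.

**Assumption E.** For every $a$ and $\pi_0$-almost every $x$, the law of $V$ under $K_a(x,\cdot)$ is its law under $\pi^{(\beta(a))}$. The tempering kernel depends on $x$ only through $V(x)$.

### 3.2 Running time at fixed accuracy

With $K$ tours, BCB bound the asymptotic variance of the estimate for any test function $|h|\le1$ by $4/(K\cdot\mathrm{TE})$. They choose $K$ so that

$$K\cdot\mathrm{TE}\ge m. \tag{1}$$

Here $m=4(z/\delta)^2$, where $z$ is a normal quantile and $\delta$ is the desired half-width of a confidence interval. Their experiments use $m\approx61$.

We fix $K$ in advance and run $K$ independent tours to completion on $P$ workers. Each step takes one unit of time on one worker. Under any schedule, the running time $W$ satisfies

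$$W\ge\max\Big\{\max_j\tau_j,\ \frac1P\sum_j\tau_j\Big\}. \tag{2}$$

Under *greedy scheduling*, a worker starts a new tour as soon as it is free. All workers are then busy until the last tour starts, so (Graham, 1966)

$$W\le\max_j\tau_j+\frac1P\sum_j\tau_j. \tag{3}$$

### 3.3 Tilted NRST

Define

$$S=\log\frac{P\log P}{m},\qquad T_\star=\frac{\Lambda^2\log P}{S^2}.$$

*Tilted NRST* is NRST with the parameters

$$N=\lceil2\Lambda\rceil,\qquad \Lambda(\beta_i)=\frac{i\Lambda}{N},\qquad \gamma=\frac SN,\qquad c_i=-\log\mathcal Z(\beta_i)-\gamma i, \tag{4}$$

run for $K=\lceil 5P\log P/\gamma\rceil$ tours.

Thus $p_i\propto e^{-\gamma i}$. The tilt pushes the chain towards the reference, which shortens long tours and makes visits to the target rarer. The spare workers compensate by running more tours. The conditional distribution at each level is unchanged, so the estimator of BCB applies as before.

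## 4 Theoretical analysis

### 4.1 The optimal running time

The main results concern the range

$$25\le m\le P,\qquad S\le\Lambda/15. \tag{5}$$

This allows the ratio $P/m$ to be exponentially large in $\Lambda$. All proofs are in Appendix A.

**Theorem 1.** *Under Assumption E and (5), for every ST sampler, every $K$ satisfying (1) and every schedule,*

$$\Pr(W>T_\star/900)>1/2.$$

**Theorem 2.** *Under Assumption E and (5), tilted NRST satisfies (1). With greedy scheduling,*

$$\mathbb EW\le360\,T_\star .$$

The optimal expected running time therefore lies between $T_\star/1800$ and $360\,T_\star$ for each individual path. Up to constants, it depends on the path only through $\Lambda$. The proof of Theorem 1 uses (1) only through $Kq\ge m$. It thus applies whenever $m$ tours are expected to reach the target, whatever estimator is computed from them.

Theorem 1 follows from a constraint on the distribution of a single tour.

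**Proposition 3.** *Suppose Assumption E holds and $q>0$. Fix $T\ge1$ and $0<\theta\le1/4$, and set*

$$k=16\theta^2T,\qquad w=\mathbb E[\tau\wedge T],\qquad \eta=\Pr(\tau>T\mid v>0),$$

$$\Delta=e^{-\theta(\Lambda-3)}\Big(6+8\theta^2(2+k)\frac wq\Big).$$

*Then*

$$1\le\Delta+\sqrt{\eta e^{k}}\qquad\text{and}\qquad 1-\eta\le\sqrt{\Delta e^{k/2}}. \tag{6}$$

The ratio $w/q$ is the truncated work per tour that reaches the target. If it is moderate, then $\Delta$ is small already for a small $\theta$. The first inequality then forces some tours to be long. The second limits how quickly a typical round trip can be completed.

The proof reweights the potentials along a tour in two ways, one that is a martingale forwards in time and one that is a martingale backwards in time. Over a descent from the target to the reference, the two weights differ by a deterministic factor of at least $e^{\theta(\Lambda-3)}$. Two martingales with small increments are unlikely to separate this far in a short time. The argument uses only invariance of the tempering kernel, so it applies to non-reversible samplers.

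### 4.2 The cost of uniform levels

**Proposition 4.** *Suppose Assumption E holds, $\Lambda\ge24$ and $m\ge25$. Consider NRST with uniform level probabilities on an equi-rejection grid with $N\ge2\Lambda$. Then $1+\Lambda/4\le1/\mathrm{TE}\le1+4\Lambda$. For every $K$ satisfying (1), every $P$ and every schedule,*

$$\mathbb EW\ge\frac{\Lambda^2\log m}{312}.$$

The table compares orders of magnitude under these conditions and (5).

| Workers | Optimal time | Lower bound for uniform levels |
|---|---|---|
| $P=m$ | $\Lambda^2\log m/(\log\log m)^2$ | $\Lambda^2\log m$ |
| $P\asymp m\Lambda$, with $m\le\Lambda$ | $\Lambda^2/\log\Lambda$ | $\Lambda^2\log m$ |
| $P\ge m^2$ | $\Lambda^2/\log P$ | $\Lambda^2\log m$ |

The middle row is the fully parallel setting of BCB, in which each of the $\lceil m/\mathrm{TE}\rceil$ tours has its own worker. On the same workers, tilting gains a factor at least of order $\log\Lambda\cdot\log m$. No other ST sampler satisfying Assumption E improves on tilting by more than a constant.

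### 4.3 General exploration kernels

Theorem 1 relies on the independence supplied by Assumption E. A weaker bound survives without it.

**Theorem 5.** *Suppose that each $K_a$ is reversible and positive semidefinite on $L^2(\pi^{(\beta(a))})$. The tempering kernel may depend on all of $x$. If $\Lambda\ge1$ and $K\cdot\mathrm{TE}\ge2$, then for every $P\ge1$ and every schedule,*

$$\mathbb EW\ge\frac{\Lambda^2}{96\log^3(48P\Lambda^2)}.$$

The hypothesis holds for Gibbs updates of one block, for random-scan Gibbs samplers, and for the square of any reversible kernel. A deterministic sweep of such updates is covered by storing the position in the sweep in the label and counting each update as a step. For these samplers, a number of workers polynomial in $\Lambda$ cannot reduce the expected time below order $\Lambda^2/\log^3\Lambda$.

## 5 Related work

The closest work is BCB, whose exploration model, barrier and accuracy criterion we use. They derive the tour effectiveness for uniform levels, optimize a proxy for total work, and study the longest tour numerically (§8.1 and Appendix B.2). Nishikawa and Hukushima (2026) also advocate running non-reversible ST on many processors without communication, with a flat distribution over levels.

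Roberts and Rosenthal (2025) show that the standard non-reversible tempering chain remains diffusive. In their high-dimensional model it gains about 42% over its reversible counterpart. Surjanovic et al. (2024) prove exponential upper tail bounds for hitting times of the index process of non-reversible parallel tempering, in terms of the barrier of Syed et al. (2022). Both papers study specific temperature dynamics, whereas Theorem 1 constrains the tour lengths of all ST samplers in the model. Non-uniform ensemble weights have been used before to increase the rate of round trips (Trebst et al., 2004). The tilt in (4) gives up round trips per unit of work in exchange for a lighter tail.

Glynn and Heidelberger (1991) and Wang et al. (2024) study completion times of independent replications. The latter relate the completion time to the tail of a given algorithm's running time. We determine how light that tail can be made by the choice of ST sampler.

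Several of our techniques are classical. Pairing forward and backward martingales goes back to Lyons and Zheng (1988), and comparing forward and backward path weights is familiar from Crooks (1998). Theorem 5 rests on an estimate of the type proved by Carne (1985) and Varopoulos (1985); see Mathieu (2006) for a non-reversible version. Its proof uses the exponential conjugation of Davies (1987). The branching description of an excursion follows Harris (1952).

## 6 A Gaussian example

Two questions in the discussion of BCB can be examined explicitly in their Gaussian model, with the observation set to zero. Take $\pi_0=\mathcal N_d(0,\sigma_0^2I)$ and $V(x)=|x|^2/2$. Under $\pi^{(\beta)}$, the potential has the law of $X/(\beta+\sigma_0^{-2})$, where $X\sim\mathrm{Gamma}(s,1)$ and $s=d/2$. Hence

$$\Lambda(\beta)=\lambda_d\log(1+\beta\sigma_0^2),\qquad \lambda_d=\tfrac12\mathbb E|X-s|=\frac{s^se^{-s}}{\Gamma(s)}.$$

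Stirling's bound gives $\lambda_d^2\ge s\,e^{-1/(6s)}/(2\pi)\ge s/9$.

**The median affinity.** The alternative rule of BCB sets $c_i=\int_0^{\beta_i}\mathrm{med}^{(\beta)}(V)\,d\beta$. Let $\kappa_d=s-\mathrm{med}(X)$, which lies in $(0,1/3)$ (Chen and Rubin, 1986). Since $(\log\mathcal Z)'=-\mathbb E^{(\beta)}V$, this rule gives

$$p_i\propto(1+\beta_i\sigma_0^2)^{-\kappa_d}=\exp\{-\kappa_d\Lambda(\beta_i)/\lambda_d\}.$$

On the grid in (4), this is exactly an exponential tilt, with $\gamma N=\kappa_d\log(1+\sigma_0^2)$. It suggests why the median rule lowered the parallel cost and raised the serial cost in BCB's experiments, although the calculation covers only this model. The size of the median tilt is fixed by the model, whereas (4) adapts it to $P$.

**Annealed importance sampling.** Run annealed importance sampling (Neal, 2001) with $n$ equal barrier increments, and put $h=\Lambda/(\lambda_dn)$. Under Assumption E the $n$ normalized incremental weights are independent. Each has second moment

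$$\Big(\frac{e^{2h}}{2e^h-1}\Big)^{s}\le e^{sh^2}.$$

The inequality holds because $2h-\log(2e^h-1)$ and its derivative vanish at $0$, while its second derivative is at most $2$ for $h\ge0$.

The relative effective sample size is therefore at least $e^{-9\Lambda^2/n}$. With $P=2m$ workers, an effective sample size of $m$ takes $\lceil13\Lambda^2\rceil$ steps, for any $m$. Under (5), Theorem 1 requires time of order $\Lambda^2\log m/(\log\log m)^2$ for regenerative ST to meet (1). If the two notions of effective sample size are identified, importance weighting is faster by an unbounded factor.

## 7 Discussion

Under Assumption E and in the range (5), one scalar tilt makes NRST optimal, up to constants, among all ST samplers on $P$ workers. The constants in Theorems 1 and 2 are far apart, and we have not measured the gain in experiments. Theorem 2 uses exact normalizing constants and barrier values, and it does not count the cost of estimating them.

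The lower bounds concern a fixed number of complete, independent tours. They do not cover methods that truncate trajectories or exchange states between workers. Section 6 shows that Theorem 1 does not extend to annealed importance sampling. We do not know whether the exponent $3$ in Theorem 5 can be reduced.

## Appendix A. Proofs

### A.1 Geometry of the path

The first lemma shows that one draw of $V$ locates $\Lambda(\beta)$ to within an error of order one.

**Lemma 6.** *The barrier $\Lambda$ is finite. For $\beta,\beta'\in[0,1]$ and $h=|\Lambda(\beta)-\Lambda(\beta')|$,*

$$\tfrac18\min\{h,1\}\le\mathrm{TV}(\pi^{(\beta)},\pi^{(\beta')})\le h. \tag{7}$$

*Moreover, there is a measurable $F:\mathbb R\to[0,\Lambda]$ such that, for all $\beta\in[0,1]$ and $r\ge0$,*

$$\pi^{(\beta)}\big(F(V)>\Lambda(\beta)+r\big)\le e^{-r},\qquad \pi^{(\beta)}\big(F(V)<\Lambda(\beta)-r\big)\le e^{-r}. \tag{8}$$

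*Proof.* Since $e^{-\beta V}\le1+e^{-V}$, the path is continuous in total variation on $[0,1]$. For $\beta\in(0,1)$, put $U=\mathbb E^{(\beta)}V$. Standard differentiation in an exponential family gives, for any event $I$,

$$\partial_\beta\pi^{(\beta)}(I)=\mathbb E^{(\beta)}[(U-V)1_I].$$

Also $\mathbb E^{(\beta)}(U-V)_+=\mathbb E^{(\beta)}(V-U)_+=\rho'(\beta)$, which is positive and continuous on $(0,1)$. The upper bound in (7) follows.

Fix $t\in\mathbb R$, and let $I$ be either $\{V<t\}$ or $\{V\le t\}$. If $t\le U$, the derivative equals $\mathbb E^{(\beta)}[(U-V)_+1_I]$. Both factors are non-increasing in $V$, so Chebyshev's association inequality bounds this below by $\rho'(\beta)\pi^{(\beta)}(I)$. If $t>U$, the derivative equals $\mathbb E^{(\beta)}[(V-U)_+1_{I^c}]$, which is likewise at least $\rho'(\beta)\pi^{(\beta)}(I^c)$. Hence the function

$$M=\tfrac12\big[\pi^{(\beta)}(V<t)+\pi^{(\beta)}(V\le t)\big]$$

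satisfies $\partial_\beta M\ge\rho'(\beta)\min\{M,1-M\}$.

Take $t$ to be a median under $\pi_0$. The measures on the path are equivalent, so $0<M<1$ on $[0,1]$. The derivative of $\log(M/(1-M))$ is at least $\rho'$, and so $\Lambda<\infty$.

We can now use $u=\Lambda(\beta)$ as the parameter. For every $t$,

$$\partial_uM_u(t)\ge\min\{M_u(t),1-M_u(t)\}. \tag{9}$$

If $t$ is a median at parameter $u$, then $M_u(t)\in[1/4,3/4]$. From there $M$ grows at rate at least $1/8$ until it reaches $7/8$. Differences of $M$ are bounded by total variation, which gives the lower bound in (7).

Define $F(t)=\inf\{u\in[0,\Lambda]:M_u(t)\ge1/2\}$, with $\inf\emptyset=\Lambda$. This function is monotone, hence measurable. If $F(t)>u+r$, then $M(t)<1/2$ on $[u,u+r]$, and (9) gives $M_u(t)\le e^{-r}/2$. Thus $\pi^{(\beta)}(V\le t)\le e^{-r}$. The set of $t$ with this last property has probability at most $e^{-r}$ under the law of $V$.

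Similarly, if $F(t)<u-r$, then $1-M_u(t)\le e^{-r}/2$, so $\pi^{(\beta)}(V\ge t)\le e^{-r}$. This proves (8). ∎

Write $z_\theta(\beta)=\mathbb E^{(\beta)}e^{\theta F(V)}$.

**Lemma 7.** *Let $0<\theta\le1/4$. Then $z_\theta(1)/z_\theta(0)\ge e^{\theta(\Lambda-3)}$. Under $\pi^{(\beta)}$, the variable $\ell=e^{\theta F(V)}/z_\theta(\beta)$ satisfies*

$$\mathbb E\ell=1,\qquad \mathbb E\ell^2\le e^{16\theta^2},\qquad \mathbb E\ell^{-1}\le e^{8\theta^2},\qquad \mathbb E[-\log\ell]\le4\theta^2.$$

*Proof.* Let $Y=F(V)-\Lambda(\beta)$ and $f(\beta)=\mathbb E^{(\beta)}F(V)$. By (8), $|\mathbb EY|\le1$ and $\mathbb E|Y|^j\le2\,j!$. For $|\xi|\le1/2$, the exponential series gives $\mathbb Ee^{\xi Y}\le1+\xi\,\mathbb EY+4\xi^2$. Together with Jensen's inequality, this yields

$$\xi f(\beta)\le\log z_\xi(\beta)\le\xi f(\beta)+4\xi^2 .$$

The moment bounds follow by taking $\xi\in\{-\theta,\theta,2\theta\}$. Finally, $f(1)-f(0)\ge\Lambda-2$ and $4\theta^2\le\theta$, which give the first claim. ∎

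### A.2 Proofs of the lower bounds in Section 4.1

Write $V_t=V(x_t)$. Under Assumption E, given $(a_0,V_1,\dots,a_{t-1})$, the variable $V_t$ has the law of $V$ under $\pi^{(\beta(a_{t-1}))}$. Poincaré recurrence gives $\tau<\infty$ almost surely. Define the reversed tour by

$$a^*_j=a_{\tau-j},\qquad V^*_j=V_{\tau-j+1}.$$

**Lemma 8.** *Suppose Assumption E holds. On $\{j\le\tau\}$, given $(a_0^*,V_1^*,\dots,a^*_{j-1})$, the variable $V_j^*$ has the law of $V$ under $\pi^{(\beta(a^*_{j-1}))}$.*

*Proof.* Start the chain from $\widetilde\pi$. By Assumption E, the sequence $(a_0,V_1,a_1,\dots,V_n,a_n)$ is generated from $\mu$ by iterating the conditional law of $(V_1,a_1)$ given $a_0$. Its reversal is therefore generated from $\mu$ by iterating the conditional law of $(V_1,a_0)$ given $a_1$. Since $(x_1,a_1)\sim\widetilde\pi$, the first coordinate of this backward transition has the law of $V$ under $\pi^{(\beta(a_1))}$.

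Restrict both descriptions to sequences that visit $o$ at their two ends and nowhere else. Divide by $\mu(o)$ and sum over $n$. This shows that the reversed tour is distributed as an excursion from $o$ of the backward chain. ∎

**Proof of Proposition 3.** Let $n=\lfloor T\rfloor$, and let $\sigma$ be the first time at which $\beta(a_t)=1$. On $\{v>0\}=\{\sigma<\tau\}$, define the forward weight

$$L=\prod_{t=\sigma+1}^{(\sigma+n)\wedge\tau}\frac{e^{\theta F(V_t)}}{z_\theta(\beta(a_{t-1}))}.$$

The event $\{v>0\}$ is determined at the stopping time $\sigma\wedge\tau$. Successive conditioning and Lemma 7 give

$$\mathbb E[L\mid v>0]=1,\qquad \mathbb E[L^2\mid v>0]\le e^k,\qquad \mathbb E[L^{-1}\mid v>0]\le e^{k/2}. \tag{10}$$

By Lemma 8, the backward weights

$$L_j^*=\prod_{i=1}^{j\wedge\tau}\frac{e^{\theta F(V_i^*)}}{z_\theta(\beta(a^*_{i-1}))}$$

form a martingale with mean one in the filtration of the reversed tour. Put $\bar L=\max_{j\le n}L^*_j$. On $\{v>0,\ \tau\le T\}$, the products $L$ and $L^*_{\tau-\sigma}$ have the same numerators, and the ratio of their denominators telescopes:

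$$L=\frac{z_\theta(0)}{z_\theta(1)}\,L^*_{\tau-\sigma}\le e^{-\theta(\Lambda-3)}\bar L. \tag{11}$$

We next bound $\bar L$. Let $\zeta=n\wedge\min\{j:L_j^*\ge6\}$. The function $\psi(y)=y-1-\log y$ is nonnegative, and $\psi(y)\ge y/2$ for $y\ge6$. Optional stopping and Lemma 7 give

$$\mathbb E[L^*_\zeta;\ \bar L\ge6]\le2\,\mathbb E\psi(L_\zeta^*)=2\,\mathbb E[-\log L^*_\zeta]\le8\theta^2\,\mathbb E[\tau\wedge n]\le8\theta^2w.$$

Condition on the reversed tour up to time $\zeta$. The process $(L_j^*/L^*_\zeta)_{\zeta\le j\le n}$ is then a nonnegative martingale with mean one and second moments at most $e^k$. By Doob's inequality, its maximum exceeds $y$ with probability at most $\min\{1,y^{-1},e^ky^{-2}\}$. Integrating over $y$, the maximum has expectation at most $2+k$. On $\{\bar L\ge6\}$, this maximum equals $\bar L/L_\zeta^*$. Therefore

$$\mathbb E[\bar L;\ v>0]\le6q+\mathbb E[\bar L;\ \bar L\ge6]\le6q+8\theta^2(2+k)w.$$

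Combining this with (11) yields

$$\mathbb E[L\,1\{\tau\le T\}\mid v>0]\le\Delta. \tag{12}$$

For the first inequality in (6), split $1=\mathbb E[L\mid v>0]$ according to whether $\tau\le T$. One part is at most $\Delta$ by (12). The other is at most $\sqrt{\eta e^k}$ by Cauchy–Schwarz and (10). For the second inequality, apply Cauchy–Schwarz, (10) and (12) to

$$1-\eta=\mathbb E\big[L^{1/2}1\{\tau\le T\}\cdot L^{-1/2}\mid v>0\big].\qquad∎$$

**Proof of Theorem 1.** Condition (5) gives $S\ge\log\log25>1$, so $\Lambda\ge15$. Thus $D:=\Lambda-3\ge4\Lambda/5\ge12S$. Set

$$R=\frac Pm,\qquad \theta=\frac{3S}{D}\le\frac14,\qquad T=\frac{D^2\log P}{576S^2}\ge\frac{T_\star}{900}.$$

Then $k=16\theta^2T=\frac14\log P$. Suppose, for a contradiction, that $\Pr(W\le T)\ge1/2$. In particular $T\ge1$.

By (2), all $K$ tours have length at most $T$ with probability at least $1/2$. Hence $K\Pr(\tau>T)\le\log2$. Since $Kq\ge m$, it follows that $\eta\le1/m$.

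Next put $Y_j=(\tau_j\wedge T)/T$. By (2), $\sum_jY_j\le P$ with probability at least $1/2$. Using $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$,

$$\tfrac12e^{-P}\le\mathbb Ee^{-\sum_jY_j}\le\exp\{-(1-e^{-1})Kw/T\}.$$

As $P\ge25$, this gives $Kw\le2PT$, and so $w/q\le2RT$. Since $e^S=R\log P$ and $\log P>3.2$,

$$\Delta\le e^{-3S}\big(6+Rk(2+k)\big)\le\frac{R\,(6+2k+k^2)}{(R\log P)^3}\le\frac1{R^2\log P}<\frac1{3R^2}.$$

If $m\ge\sqrt P$, then $\eta e^k\le P^{1/4}/m\le m^{-1/2}\le1/5$. The first inequality in (6) gives $1\le1/3+1/\sqrt5$, which is false.

If $m<\sqrt P$, then $e^{k/2}=P^{1/8}\le R$. The second inequality in (6) gives $24/25\le1/\sqrt3$, which is also false. ∎

### A.3 Proofs for NRST in Sections 4.1 and 4.2

**Lemma 9.** *Suppose Assumption E holds. Consider NRST with $p_i\propto e^{-\gamma i}$, where $\gamma\ge0$. Put*

$$\alpha_i=\int\min\{\pi_i,e^\gamma\pi_{i-1}\},\qquad b_i=\frac{1-\alpha_i}{\alpha_i}.$$

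*Let $G_i$ be the number of visits to $(i,+1)$ in a tour. Then $\tau=2\sum_{i=0}^NG_i$ and $v=2G_N$. The sequence $(G_i)$ is a branching process with $G_0=1$, whose offspring generating function for generation $i$ satisfies*

$$g_i(1+y)=1+\frac{e^{-\gamma}y}{1-b_iy}\qquad (y\ge-1,\ b_iy<1). \tag{13}$$

*Consequently,*

$$\frac1{\mathrm{TE}}=e^{\gamma N}+2\sum_{i=1}^Nb_ie^{\gamma i}. \tag{14}$$

For $\gamma=0$, (14) is the formula of BCB (§4.2).

*Proof.* By Assumption E, successive acceptance decisions are independent coin flips. A move from $i$ to $i-1$ succeeds with probability $\alpha_i$. A move from $i-1$ to $i$ succeeds with probability $e^{-\gamma}\alpha_i$.

Within a tour, visits to $(i,+1)$ and $(i,-1)$ alternate and are equal in number. This gives the formulas for $\tau$ and $v$.

Define the children of a visit to $(i-1,+1)$ to be the visits to $(i,+1)$ that occur before the next visit to $(i-1,-1)$. There are none if the upward move fails. Otherwise their number is geometric on $\{1,2,\dots\}$ with success probability $\alpha_i$. Distinct families use distinct coin flips, so they are independent. Summing the geometric series gives (13).

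The offspring mean is $e^{-\gamma}$ and the second factorial moment is $2e^{-\gamma}b_i$. Hence $\mathbb EG_i=e^{-\gamma i}$, and the quantities $A_i=e^{2\gamma i}\,\mathbb E[G_i(G_i-1)]$ satisfy $A_0=0$ and $A_i=A_{i-1}+2b_ie^{\gamma i}$. Since $1/\mathrm{TE}=A_N+e^{\gamma N}$, (14) follows. ∎

**Proof of Theorem 2.** By (4) and (5), $0<\gamma\le1$. By (7), $\alpha_i\ge1-\Lambda/N\ge1/2$, so $b_i\le1$. Lemma 9 and the bound $1/(1-e^{-\gamma})\le2/\gamma$ give

$$\mathbb E\tau\le\frac4\gamma,\qquad \frac1{\mathrm{TE}}\le\frac{5e^S}\gamma=\frac{5P\log P}{m\gamma}.$$

Thus the chosen $K$ satisfies (1). Also $K\le6P\log P/\gamma$.

Put $\lambda=\gamma^2/30$ and $y=\gamma/4$. From (13),

$$g_i(1+y)\le1+\frac{y}{(1+\gamma)(1-\gamma/4)}\le1+\frac{y}{1+\gamma/2}\le1+y-\frac{\gamma^2}{12}\le(1+y)e^{-2\lambda}.$$

The last step uses $1+y\le5/4$. Since $g_i(1+y)\ge1$, this also shows that $e^{2\lambda}\le1+y$.

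Let $H_i$ be the size of a family tree rooted in generation $i$, and let $\phi_i=\mathbb Ee^{2\lambda H_i}$. Then $\phi_N=e^{2\lambda}$ and $\phi_{i-1}=e^{2\lambda}g_i(\phi_i)$. Downward induction gives $\phi_i\le1+y$ for all $i$. In particular $\mathbb Ee^{\lambda\tau}\le1+\gamma/4$, and so

$$\mathbb Ee^{\lambda\max_j\tau_j}\le1+K\,\mathbb E[e^{\lambda\tau}-1]\le1+\tfrac32P\log P\le P^2.$$

By Jensen's inequality, $\mathbb E\max_j\tau_j\le60\log P/\gamma^2$. Also $K\,\mathbb E\tau/P\le24\log P/\gamma^2$. Now (3) and $N\le31\Lambda/15$ give

$$\mathbb EW\le\frac{84N^2\log P}{S^2}\le360\,T_\star.\qquad∎$$

**Proof of Proposition 4.** Here $\gamma=0$, and the common rejection probability is $\rho=\mathrm{TV}(\pi_{i-1},\pi_i)$. Apply (7) to the largest and to the smallest barrier increment of the grid. This gives

$$\frac{\Lambda}{8N}\le\rho\le\frac\Lambda N\le\frac12.$$

Hence $b=\rho/(1-\rho)$ satisfies $\Lambda/8\le Nb\le2\Lambda$. The bounds on TE follow from (14).

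Composing (13) with itself $j$ times replaces $b$ by $jb$. Therefore, for integers $n\ge1$,

$$\Pr(G_j\ge n)=q_j(1-q_j)^{n-1},\qquad q_j=\frac1{1+jb}.$$

In particular $q=q_N\le1/4$. Take $j=\lceil N/2\rceil$, so that $q\le q_j\le2q$. With $\kappa=\frac13\log m\ge1$,

$$\Pr(G_j\ge\kappa/q)\ge q(1-2q)^{\kappa/q}\ge qe^{-3\kappa}=q/m.$$

Condition on $G_j=n\ge\kappa/q$. Each $G_i$ with $j\le i\le N$ has mean $n$ and variance $2b(i-j)n\le2n/q\le2n^2$. The average of $G_j,\dots,G_N$ thus has mean $n$ and second moment at most $3n^2$. By the Paley–Zygmund inequality, it is at least $n/2$ with probability at least $1/12$. On that event,

$$\tau\ge\frac{Nn}2\ge\frac{N\kappa}{2q}\ge\frac{\Lambda^2\log m}{24}.$$

A tour is therefore this long with probability at least $q/(12m)$. Since $Kq\ge m$, one of the $K$ tours is this long with probability at least $1-e^{-1/12}\ge1/13$. The claim follows from (2). ∎

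### A.4 Proofs for Section 4.3

**Lemma 10.** *Let $H$ be a self-adjoint operator on a real $L^2$ space, with $0\le H\le I$. Let $\varphi$ be a function with $|\varphi|\le\varepsilon$, acting by multiplication. Then $\|e^{\varphi}He^{-\varphi}\|\le e^{4\varepsilon^2}$.*

*Proof.* If $\varepsilon\ge1/2$, the trivial bound $e^{2\varepsilon}$ suffices. Otherwise, expand $e^\varphi He^{-\varphi}$ in iterated commutators with $\varphi$. Since $\|H-I/2\|\le1/2$, the $j$-th commutator has norm at most $(2\varepsilon)^j/2$ for $j\ge1$. Thus

$$e^\varphi He^{-\varphi}=H+C+E,\qquad C=\varphi H-H\varphi,\qquad \|C\|\le\varepsilon,\qquad \|E\|\le2\varepsilon^2.$$

Take a unit vector $f$ and put $s=\|f-Hf\|$. The spectrum of $H$ lies in $[0,1]$, so $\|Hf\|^2\le1-s^2$. The operator $C$ is skew-adjoint, so $\langle Hf,Cf\rangle=\langle Hf-f,Cf\rangle\le s\varepsilon$. Hence

$$\|(H+C)f\|^2\le1-s^2+2s\varepsilon+\varepsilon^2\le1+2\varepsilon^2.$$

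The required norm is at most $1+3\varepsilon^2$. ∎

**Proof of Theorem 5.** Put $r=\log(48P\Lambda^2)$ and $T=\Lambda^2/(48r^3)$. We must show that $\mathbb EW\ge T/2$. If $r>\Lambda/4$, then $T<1\le W$. So assume $r\le\Lambda/4$, and suppose that $\mathbb EW<T/2$. Then (2) gives

$$K\le K\,\mathbb E\tau\le P\Lambda^2. \tag{15}$$

Write $F$ for $F(V(x))$, and let $\mathcal G=\{(x,a):|F-\Lambda(\beta(a))|\le r\}$. By (8), $\widetilde\pi(\mathcal G^c)\le2e^{-r}$. Call a tour *good* if $\mathcal G$ contains all the states $(x_t,a_t)$ for $0\le t\le\tau$ and $(x_t,a_{t-1})$ for $1\le t\le\tau$.

Kac's formula states that $\mathbb E\sum_{t=0}^{\tau-1}f(x_t,a_t)=\mathbb E\tau\cdot\widetilde\pi(f)$ for $f\ge0$. Both kernels preserve $\widetilde\pi$. The same identity therefore holds for the states $(x_t,a_{t-1})$, and for the states $(x_t,a_t)$, summed over $1\le t\le\tau$. So a tour fails to be good with probability at most $6e^{-r}\mathbb E\tau$. By (15), all $K$ tours are good with probability at least $7/8$.

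Let $\mathbf K_{\rm e}$ and $\mathbf K_{\rm t}$ be the exploration and tempering operators on $L^2(\widetilde\pi)$, and put

$$Q=1_{\mathcal G}\,\mathbf K_{\rm e}\,1_{\mathcal G}\,\mathbf K_{\rm t}.$$

The operator $\mathbf K_{\rm t}$ is a contraction and commutes with functions of $x$. The operator $\mathbf K_{\rm e}$ is self-adjoint, satisfies $0\le\mathbf K_{\rm e}\le I$, and commutes with functions of $a$. For $\theta\in\mathbb R$ and $\varphi=\theta\,(F-\Lambda(\beta(a)))1_{\mathcal G}$, it follows that

$$e^{\theta F}Qe^{-\theta F}=1_{\mathcal G}\,e^{\varphi}\mathbf K_{\rm e}e^{-\varphi}\,1_{\mathcal G}\,\mathbf K_{\rm t}.$$

By Lemma 10, this operator has norm at most $e^{4\theta^2r^2}$.

Let $A=\mathcal G\cap\{a=o\}$ and $B=\mathcal G\cap\{\beta(a)=1\}$. We have $F\le r$ on $A$ and $F\ge\Lambda-r$ on $B$, and $\Lambda-2r\ge\Lambda/2$. Conjugating with each sign of $\theta$ gives, for $\theta>0$ and $j\ge1$,

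$$\max\big\{\|1_AQ^j1_B\|,\ \|1_BQ^j1_A\|\big\}\le\exp(-\theta\Lambda/2+4\theta^2r^2j).$$

A tour starts from $\widetilde\pi(\cdot\mid a=o)$, and $\widetilde\pi(A)\le\mu(o)$. Therefore

$$\Pr\big(\text{good},\ \beta(a_j)=1,\ \tau=j+n\big)\le\frac{\langle1_A,\,Q^j1_BQ^n1_A\rangle}{\mu(o)}\le e^{-\theta\Lambda+4\theta^2r^2(j+n)}.$$

Take $\theta=6r/\Lambda$. For $j+n\le T$, the right-hand side is at most $e^{-3r}$. There are at most $T^2\le\Lambda^4$ such pairs with $j,n\ge1$. By (15), the probability that some good tour has $v>0$ and $\tau\le T$ is at most $P\Lambda^6e^{-3r}<1/8$.

Finally, the probability that no tour has $v>0$ is at most $e^{-Kq}\le e^{-2}<1/4$. Combining the three estimates, some tour is longer than $T$ with probability at least $1/2$. Hence $\mathbb EW\ge T/2$, a contradiction. ∎
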